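\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\su}{\mathsf u}
\newcommand{\sv}{\mathsf v}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Time-delayed leader-follower dynamics with saturating influence:
large-spread limit, friction, and majority rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transmission delays are known not to prevent consensus in the leader-follower
Hegselmann--Krause model with positive weights. We show how they change its
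outcome. We consider radial, nonincreasing influence functions whose attraction
increases strictly to a finite limit, such as $(1+r^2)^{-1/2}$. We keep the
delays fixed and let the initial spread $L$ of the opinions tend to infinity.
The delays vanish after rescaling, and yet the limit is not the undelayed
aggregation equation: every cluster feels a nonlinear friction proportional to
its mass. We derive this law along subsequences, in every dimension, for finite
and infinite populations. The whole sequence converges in dimension one, and in
any dimension for finitely supported or Baire-generic limit data. We also show
that the delay replaces averaging by majority rule. If a fraction $p>1/2$ of the
leaders starts within distance $r$ of a point, the consensus lies within
$C(r+L/\tau_1)+C'$ of that point, where $\tau_1$ is the leaders' delay, $C$ is
independent of $\tau_1$, and both constants are independent of the data for
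given $p$. On the line, for $1\ll\tau_1\ll L$, the consensus is asymptotically
the leaders' median, when this is unique, instead of their mean. Finally, we
find the exact speed at which leaders who agree can move distant followers.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

In opinion models of Hegselmann--Krause type \cite{HK}, each agent moves towards
the opinions of the others, with weights that depend on their distance from its
own. If opinions take time to be transmitted, an agent is attracted by what the
others thought a moment ago. For positive weights, convergence to consensus was
proved first for small delays \cite{CPP} and then for delays of any size
\cite{Has,CP}; see \cite{CHP} for recent results that include reaction delays.
Choi, Cicolani and Pignotti \cite{CCP} treated a population of leaders and
followers. They obtained exponential consensus for all delays, for the particle
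system and for two mean-field models.

These results do not say which opinion prevails. Without delay and with
symmetric weights, the answer is the initial mean of the leaders, which is
conserved. A delay destroys this conservation law. Linear systems have a
substitute for it \cite{SDJ}, but for nonlinear weights the results above only
place the consensus in the convex hull of the initial history. In this paper we
find the law that governs the motion when the opinions are widely spread and the
attraction saturates, and we use it to locate the consensus.

We work with the system of \cite{CCP}, with radial weights. The opinions
$y_1,\dots,y_m\in\R^d$ of the leaders and $x_1,\dots,x_N\in\R^d$ of the
followers satisfy
\begin{equation}\label{particle}
\begin{aligned}
\dot y_i(t)&=\frac1m\sum_{j=1}^m F_\psi\big(y_j(t-\tau_1)-y_i(t)\big),\\
\dot x_i(t)&=\frac1N\sum_{j=1}^N F_\phi\big(x_j(t-\tau_2)-x_i(t)\big)
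+\frac1m\sum_{j=1}^m F_\rho\big(y_j(t-\tau_1)-x_i(t)\big),
\end{aligned}
\end{equation}
where $\tau_1,\tau_2>0$ and $F_\chi(z):=\chi(|z|)z$. Throughout the paper, each
influence function $\chi\in\{\psi,\phi,\rho\}$ satisfies the following
saturation assumption.
\begin{itemize}
\item[(H)] The function $\chi:[0,\infty)\to(0,\infty)$ is Lipschitz and
nonincreasing, and $h_\chi(r):=r\chi(r)$ is strictly increasing with a finite
limit $\kappa_\chi$ as $r\to\infty$.
\end{itemize}
Examples are $1/(1+r)$, $(\tanh r)/r$, and the Cucker--Smale weight
$(1+r^2)^{-1/2}$ with its critical exponent \cite{CS}. We set
\[
\tau:=\max\{\tau_1,\tau_2\},\qquad
\kappa:=\kappa_\psi+\kappa_\phi+\kappa_\rho,\qquad
W_\chi(z):=\int_0^{|z|}h_\chi(r)\,dr,
\]
and $e(z):=z/|z|$, with $e(0):=0$. By (H), $W_\chi$ is strictly convex, its
gradient $F_\chi$ is Lipschitz, and $|F_\chi|<\kappa_\chi$. Moreover,
$F_\chi(Lz)\to\kappa_\chi e(z)$ as $L\to\infty$, uniformly away from $z=0$.

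To treat finite and infinite populations together, we write the system for
probability measures $\mu_t$ (leaders) and $\nu_t$ (followers):
\begin{equation}\label{pde}
\begin{aligned}
\partial_t\mu_t+\nabla\cdot(\mu_tu_t)&=0,&
u_t(x)&=\int F_\psi(y-x)\,\mu_{t-\tau_1}(dy),\\
\partial_t\nu_t+\nabla\cdot(\nu_tv_t)&=0,&
v_t(x)&=\int F_\phi(y-x)\,\nu_{t-\tau_2}(dy)+\int F_\rho(y-x)\,\mu_{t-\tau_1}(dy).
\end{aligned}
\end{equation}
The history on $[-\tau,0]$ is weakly continuous and supported in a bounded set.
The method of steps gives a unique solution $\mu_t=Y_t\#\mu_0$,
$\nu_t=X_t\#\nu_0$, where $Y_t,X_t:\R^d\to\R^d$ are the flows of $u_t,v_t$.
Two empirical measures give \eqref{particle}. An empirical $\mu$ with a general
$\nu$, and two general measures, give the two mean-field models of \cite{CCP}.
The leaders converge to a point $y_\infty$, the \emph{consensus value}
(Lemma \ref{value}), and the followers join them \cite{CCP}.

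We fix the influence functions, the delays, and a closed ball $B$ centered at
the origin.

\begin{Definition}\label{spread}
Let $L_n\to\infty$, and let $(\mu^n,\nu^n)$ be solutions of \eqref{pde} with
flows $(Y^n,X^n)$ and consensus values $y^n_\infty$. Set
\[
\hat Y^n_t(x):=L_n^{-1}Y^n_{L_nt}(L_nx),\qquad
\hat X^n_t(x):=L_n^{-1}X^n_{L_nt}(L_nx),
\]
and let $\hat\mu^n_t,\hat\nu^n_t$ be the images of $\mu^n_{L_nt},\nu^n_{L_nt}$
under $x\mapsto x/L_n$. We call this a large-spread sequence with data
$(\bar\mu_0,\bar\nu_0)$ if $\hat\mu^n_0,\hat\nu^n_0$ are supported in $B$ and
converge weakly to $\bar\mu_0,\bar\nu_0$.
\end{Definition}

The numbers of agents may be fixed, may grow at any rate, or may be infinite.
No uniformity in $n$ is required of the histories on $[-\tau,0)$.

In the new variables the delays are $\tau_i/L_n\to0$ and the forces tend to
$\kappa_\chi e$. One might expect the leaders to move, in the limit, with
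velocity $\kappa_\psi E\mu$, where
\[
E\mu(x):=\int e(y-x)\,\mu(dy).
\]
This is the aggregation equation with potential $\kappa_\psi|x|$, whose
solutions form Dirac masses in finite time \cite{CDFLS,CJLV}. The expectation
fails at these masses. Heuristically, a cluster of mass $q$ moving with velocity
$w$ sees a copy of itself at distance $\tau_1|w|$ behind it. The copy pulls back
with the force $qF_\psi(\tau_1w)$, which is comparable to the pull of all the
other agents. This suggests the velocities
\begin{align}
\su[\mu](x)&:=\argmin_{w\in\R^d}\Big\{\tfrac12|w-\kappa_\psi E\mu(x)|^2
+\frac{\mu(\{x\})}{\tau_1}W_\psi(\tau_1w)\Big\},\label{defu}\\
\sv[\mu,\nu](x)&:=\argmin_{w\in\R^d}\Big\{\tfrac12|w-\kappa_\phi E\nu(x)-\kappa_\rho E\mu(x)|^2
+\frac{\nu(\{x\})}{\tau_2}W_\phi(\tau_2w)\notag\\
&\hspace{6cm}+\kappa_\rho\,\mu(\{x\})\,\big|w-\su[\mu](x)\big|\Big\}.\label{defv}
\end{align}
Equivalently, $\su=\su[\mu](x)$ solves the friction law
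\begin{equation}\label{law}
\su+\mu(\{x\})\,F_\psi(\tau_1\su)=\kappa_\psi E\mu(x).
\end{equation}
The last term in \eqref{defv} decides whether followers who sit on a cluster of
leaders travel with it or break away.

\begin{Definition}\label{flow}
A friction flow with data $(\bar\mu_0,\bar\nu_0)$ is a pair of continuous maps
$\bar Y,\bar X:[0,\infty)\times\R^d\to\R^d$, Lipschitz in time, with
$\bar Y_0=\bar X_0=\mathrm{id}$, whose right derivatives exist and satisfy
\[
\partial_t^+\bar Y_t(x)=\su[\bar\mu_t](\bar Y_t(x)),\qquad
\partial_t^+\bar X_t(x)=\sv[\bar\mu_t,\bar\nu_t](\bar X_t(x))
\]
for all $t\ge0$ and $x\in\R^d$. Here $\bar\mu_t:=\bar Y_t\#\bar\mu_0$ and
$\bar\nu_t:=\bar X_t\#\bar\nu_0$.
\end{Definition}

Our main result is that this law describes the limit, through all collisions
and up to consensus. We denote by $d_1$ and $d_\infty$ the Wasserstein distances.

\begin{Theorem}\label{main}
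Assume {\rm(H)}, and let $d\ge1$ and $\tau_1,\tau_2>0$. Every large-spread
sequence has a subsequence along which $(\hat Y^n,\hat X^n)$ converges locally
uniformly to a friction flow with data $(\bar\mu_0,\bar\nu_0)$. There are
$T<\infty$ and $y_*\in\R^d$ such that $\bar\mu_t=\bar\nu_t=\delta_{y_*}$ for
$t\ge T$, and along the subsequence
\[
\frac{y^n_\infty}{L_n}\to y_*,\qquad
\sup_{t\ge0}\big(d_1(\hat\mu^n_t,\bar\mu_t)+d_1(\hat\nu^n_t,\bar\nu_t)\big)\to0 .
\]
\end{Theorem}

In particular, friction flows exist for all compactly supported data. The proof
has to exclude two things that the heuristic ignores. A cluster could have an
internal structure, and it could oscillate on the time scale of the delay. Both
would be invisible after rescaling, and both would change the friction. We
exclude the first by a collapse estimate that is uniform in the spread. For the
second, we test the equation of a cluster with a second difference of its own
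trajectory. This shows that its displacement over one delay varies slowly, and a
monotonicity argument then identifies the displacement.

We next ask when the limit is determined by the data.

\begin{Theorem}\label{unique}
Assume {\rm(H)}, and consider data supported in $B$.
\begin{itemize}
\item[(i)] If $d=1$, the friction flow is unique. Any two friction flows satisfy
\[
\max\{d_\infty(\bar\mu_t,\tilde\mu_t),d_\infty(\bar\nu_t,\tilde\nu_t)\}\le
\max\{d_\infty(\bar\mu_0,\tilde\mu_0),d_\infty(\bar\nu_0,\tilde\nu_0)\},\qquad t\ge0 .
\]
\item[(ii)] For every $d$, the map $\bar Y$ is unique if $\bar\mu_0$ has finite
support. The friction flow is unique if both $\bar\mu_0$ and $\bar\nu_0$ have
finite support.
\item[(iii)] For every $d$, there is a dense $G_\delta$ set of data in
$\mathcal P(B)\times\mathcal P(B)$, for the weak topology, such that all
large-spread sequences with given data in this set converge to the same friction
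flow.
\end{itemize}
\end{Theorem}

Whenever the friction flow is unique, the whole sequence converges in Theorem
\ref{main}. This covers the particle system \eqref{particle} with fixed $m$ and
$N$ in any dimension. We do not know whether uniqueness holds for all data when
$d\ge2$. The next two results do not depend on that question.

By \eqref{law}, large clusters are harder to move than small ones. When the
delay is long, a cluster with more than half of the mass hardly moves at all.
This leads to a majority rule for the original system.

\begin{Theorem}\label{majority}
Assume {\rm(H)} and let $p\in(1/2,1]$. For a solution of \eqref{pde}, set
$L:=\diam\supp\mu_0$.
\begin{itemize}
\item[(i)] There are constants $C=C(p,\psi)$ and $C'=C'(p,\psi,\tau_1,d)$ such
that, if $\mu_0(\bar B(a,r))\ge p$, then
\[
|y_\infty-a|\le C\Big(r+\frac L{\tau_1}\Big)+C' .
\]
\item[(ii)] Let $d=1$ and $R:=h_\psi^{-1}(\kappa_\psi/(2p))$. If
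$\mu_0((-\infty,a])\ge p$, then
\[
y_\infty\le a+\kappa_\psi\tau_1+2R+\frac{R}{(p-1/2)\kappa_\psi}\,\frac L{\tau_1},
\]
and the symmetric lower bound holds if $\mu_0([a,\infty))\ge p$. Consequently,
suppose that in Definition \ref{spread} the delay $\tau_1=\tau_1^n$ is allowed
to vary, with $\tau_1^n\to\infty$ and $\tau_1^n/L_n\to0$. If $\bar\mu_0$ has a
unique median, then $y^n_\infty/L_n$ converges to it.
\end{itemize}
\end{Theorem}

Without delay, a minority at distance $L$ shifts the consensus by $(1-p)L$. A
delay that is negligible compared with the duration of the process is thus
enough to turn the mean into the median. Part (i) is proved through the limit
equation, while (ii) follows from a direct barrier argument.

The same competition takes place between the two populations. Let $c_*>0$ be the
solution of
\begin{equation}\label{cstar}
c_*+h_\phi(\tau_2c_*)=\kappa_\rho .
\end{equation}

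\begin{Theorem}\label{speed}
Assume {\rm(H)}, and consider solutions of \eqref{pde}.
\begin{itemize}
\item[(i)] For $0<c<c_*$ and $\ell\ge0$ there is $R$, independent of the
solution and of $L$, with the following property. If
$\supp\mu_t\subset\bar B(0,\ell)$ for all $t\ge0$ and
$\supp\nu_0\subset\bar B(0,L)$, then $\supp\nu_t\subset\bar B(0,R+(L-ct)_+)$ for
all $t\ge0$.
\item[(ii)] If $\omega$ is a unit vector and $x\cdot\omega\ge L$ on
$\supp\nu_0$, then $x\cdot\omega\ge L-\kappa\tau-c_*t$ on $\supp\nu_t$, wherever
the leaders are.
\end{itemize}
\end{Theorem}

So $c_*$ is the exact speed at which leaders who agree draw in distant
followers. By \eqref{cstar}, it decreases to $(\kappa_\rho-\kappa_\phi)_+$ as
$\tau_2\to\infty$. It stays bounded away from zero exactly when the leaders
supply more than half of the maximal attraction $\kappa_\rho+\kappa_\phi$ on a
follower. The equal sharing of influence discussed in \cite[Remark 2.9]{CCP} is
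therefore the borderline case. For instance, $\phi=\rho=(1+r^2)^{-1/2}$ gives
$c_*\sim(2\tau_2^2)^{-1/3}$.

The idea that delayed coupling slows down a synchronized group is not new. It
appears in the collective frequency of delayed oscillators \cite{NSK}, and it
was recently established for strongly coupled networks by Jeong, Lee and Shim
\cite{JLS}. In our setting the groups are not given in advance: they form out of
an arbitrary distribution, absorb mass and collide. Firozaly \cite{Fir}
homogenized a delayed pursuit law under a similar scaling, and gave an example in
which the expected limit fails. For the aggregation equation with a pointy
potential, upwind schemes \cite{DLV} and relaxation \cite{FLTV} select the
standard solution, which on the line corresponds to the entropy solution of
Burgers' equation \cite{BCDP}. Spatially nonlocal approximations of conservation
laws can miss the entropy solution \cite{CCS,GVW}. Median-based opinion dynamics
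were studied in \cite{Mei}, where the median is built into the update rule. To
our knowledge, the limit \eqref{defu}--\eqref{defv} and the emergence of majority
rule from a transmission delay are new.

Section \ref{sec2} contains the estimates for the delayed system and the proof of
Theorem \ref{speed}. In Section \ref{sec3} we derive the friction law. Section
\ref{sec4} deals with uniqueness, and Section \ref{sec5} with the consensus value.

\section{Uniform estimates for the time-delayed system}\label{sec2}

In this section $(\mu,\nu)$ is a solution of \eqref{pde}. All constants are
independent of the solution.

\subsection{Contraction and collapse of groups}

The second part of the next lemma is the usual maximum principle; see
\cite[Lemma 2.1]{CCP}.

\begin{Lemma}\label{basic}
\begin{itemize}
\item[(i)] We have $|u_t|\le\kappa_\psi$ and $|v_t|\le\kappa$. The distances
$|Y_t(x)-Y_t(x')|$ and $|X_t(x)-X_t(x')|$ are nonincreasing in $t$.
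\item[(ii)] If $t_0\ge0$ and a closed convex set contains $\supp\mu_t$ for
$t\in[t_0-\tau_1,t_0]$, then it contains $\supp\mu_t$ for all $t\ge t_0$.
\end{itemize}
\end{Lemma}

\begin{proof}
The bounds follow from $|F_\chi|<\kappa_\chi$. The fields $-u_t$ and $-v_t$ are
gradients of convex functions, which completes (i). For (ii), it suffices to
treat a half-space $\{x\cdot\omega\le M\}$. Let $\epsilon>0$. At a first time
$t>t_0$ at which a trajectory from $\supp\mu_0$ reaches
$x\cdot\omega=M+\epsilon(1+t-t_0)$, its velocity in the direction $\omega$ would
be at least $\epsilon$. By \eqref{pde}, this velocity is nonpositive. So there is
no such time, and we let $\epsilon\to0$.
\end{proof}

We now show that a group of positive mass shrinks at a linear rate, whatever the
other agents do.

\begin{Lemma}\label{collapse}
For every $\eta>0$ there is $c_\eta>0$ with the following property. If
$S\subset\R^d$ is compact and $D(t):=\diam Y_t(S)$, then
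\[
\dot D(t)\le-c_\eta\,\mu_0(S)\qquad\text{for a.e. $t\ge\tau$ such that }D(t)\ge\eta .
\]
The same holds with $(X,\nu)$ in place of $(Y,\mu)$.
\end{Lemma}

\begin{proof}
Write $F=F_\psi$ and $h=h_\psi$. The function $D$ is Lipschitz. Let $t$ be a
point of differentiability, and let $x,x'\in Y_t(S)$ realize the diameter. Since
trajectories are $C^1$,
\[
\dot D(t)=-\int e(x-x')\cdot\big(F(x-y)-F(x'-y)\big)\,\mu_{t-\tau_1}(dy).
\]
The integrand is nonnegative. If $y\in Y_{t-\tau_1}(S)$, then $a:=x-y$ and
$b:=x'-y$ satisfy
\begin{equation}\label{lens}
|a-b|\ge\eta,\qquad |a|,|b|\le|a-b|+\kappa\tau .
\end{equation}
It remains to bound $I:=e(a-b)\cdot(F(a)-F(b))$ from below under \eqref{lens}.
By symmetry, let $r:=|a|\ge s:=|b|$, and let $\theta$ be the angle between $a$
and $b$. Then
\[
|a-b|\,I=(r-s)\big(h(r)-h(s)\big)+\big(rh(s)+sh(r)\big)(1-\cos\theta).
\]
Suppose that $I\to0$ along a sequence. After extraction, there are three cases.
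If $r$ is bounded, we contradict the strict monotonicity of $F$. If $r\to\infty$
and $s\to s_0<\infty$, the first term gives $\liminf I\ge\kappa_\psi-h(s_0)>0$.
If $s\to\infty$, squaring $|a-b|\ge r-\kappa\tau$ gives
$\cos\theta\le s/(2r)+\kappa\tau/s\le1/2+o(1)$. Since $|a-b|\le2r$, the second
term then gives $\liminf I\ge\kappa_\psi/4$. Each case is a contradiction.

For $X$ we argue in the same way with $F_\phi$. The term containing $F_\rho$
makes a nonpositive contribution to $\dot D$.
\end{proof}

For completeness, we check that the consensus value is well defined.

\begin{Lemma}\label{value}
The sets $\supp\mu_t$ converge to a point $y_\infty$ as $t\to\infty$.
\end{Lemma}

\begin{proof}
By Lemma \ref{collapse}, $\diam\supp\mu_t\to0$. Fix a unit vector $\omega$. By
Lemma \ref{basic}, the minimum and the maximum of $x\cdot\omega$ over
$x\in\supp\mu_s$, $s\in[t-\tau_1,t]$, have limits $M_-\le M_+$. Take a trajectory
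from $\supp\mu_0$, and let $y$ be a locally uniform limit of its translates along
times tending to infinity. Then $\dot y(t)=F_\psi(y(t-\tau_1)-y(t))$ on $\R$. The
function $g:=M_+-y\cdot\omega$ is nonnegative and takes the values $0$ and
$M_+-M_-$ in every closed interval of length $\tau_1$. Since
$\dot g\ge-\psi(0)g$, it vanishes at all times before any of its zeros. Hence
$g\equiv0$ and $M_-=M_+$.
\end{proof}

\subsection{The speed of the followers: Proof of Theorem \ref{speed}}

Since $\phi$ is nonincreasing and $h_\phi$ is increasing, for every unit vector
$\omega$ and $s\ge0$ we have
\begin{equation}\label{proj}
z\cdot\omega\le s\quad\Longrightarrow\quad F_\phi(z)\cdot\omega\le h_\phi(s).
\end{equation}

For (i), note that $c+h_\phi(\tau_2c)<\kappa_\rho$. We can thus choose
$R>(\kappa+c)\tau$ such that
\[
F_\rho(x-y)\cdot e(x)>c+h_\phi(\tau_2c)\qquad\text{for }|x|\ge R,\ |y|\le\ell .
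\]
Let $b(t):=R+(L-ct)_+$. For $t\le\tau$ we have $|x|<b(t)$ on $\supp\nu_t$.
Suppose that $t>\tau$ is the first time at which some $x\in\supp\nu_t$ has
$|x|=b(t)$. Then $v_t(x)\cdot e(x)\ge-c$. On the other hand,
$(y-x)\cdot e(x)\le c\tau_2$ for $y\in\supp\nu_{t-\tau_2}$. So \eqref{proj} and
the choice of $R$ give $v_t(x)\cdot e(x)<-c$, a contradiction.

For (ii), let $b(t):=L-\kappa\tau-c_*t$. For $t\le\tau$ we have
$x\cdot\omega>b(t)$ on $\supp\nu_t$. At a first contact we would have
$v_t(x)\cdot\omega\le-c_*$. However, \eqref{proj} for $-\omega$ and
$|F_\rho|<\kappa_\rho$ give
$v_t(x)\cdot\omega>-h_\phi(\tau_2c_*)-\kappa_\rho=-c_*$. \qed

\section{The large-spread limit}\label{sec3}

\subsection{The velocity of a single cluster}

The following lemma identifies the mean velocity of a point that interacts with
its own past, through $P$, and with a center of attraction, through $Q$. The
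first step of the proof is in the spirit of the multipliers of Zames and Falb
\cite{ZF}. The second is a form of Minty's monotonicity method \cite{Min}.

\begin{Lemma}\label{cell}
Let $\sigma>0$ and $\lambda\ge0$. Let $P,Q:\R^d\to\R$ be convex, with bounded and
Lipschitz gradients. Assume that $|\nabla Q|\le\lambda$ and that
$Q(Lz)/L\to\lambda|z|$ locally uniformly as $L\to\infty$. Let $T_k\to\infty$,
and let $\xi_k:[-2\sigma,\infty)\to\R^d$ be uniformly Lipschitz, with
$\xi_k(0)=o(T_k)$. Set
\[
z_k(t):=\frac{\xi_k(t)-\xi_k(t-\sigma)}\sigma,\qquad
\av g:=\frac1{T_k}\int_0^{T_k}g(t)\,dt,
\]
and suppose that
\begin{equation}\label{celleq}
\dot\xi_k+\nabla P(z_k)+\nabla Q(\xi_k)=r_k,\qquad\av{|r_k|}\to0 .
\end{equation}
Then $\av{|z_k-w|^2}\to0$ and $(\xi_k(T_k)-\xi_k(0))/T_k\to w$, where $w$ is the
minimizer of
\[
J(z):=\tfrac12|z|^2+P(z)+\lambda|z| .
\]
\end{Lemma}

\begin{proof}
We drop the index $k$ and write $g_\pm(t):=g(t\pm\sigma)$. The functions
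$\dot\xi$, $z$ and $\dot z$ are uniformly bounded. We shall repeatedly use that
a bounded time shift changes the average of a bounded function by $o(1)$.

\emph{\textbf{Step 1.}} We prove that $\av{|\dot z|}\to0$. Let $\Lambda>0$ be a
Lipschitz constant for $\nabla P$ and $\nabla Q$. We recall the inequality
\cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{coco}
\nabla P(a)\cdot(a-b)\ge P(a)-P(b)+\frac1{2\Lambda}|\nabla P(a)-\nabla P(b)|^2,
\end{equation}
which also holds for $Q$. We multiply \eqref{celleq} by
\[
z-z_+=\frac{2\xi-\xi_--\xi_+}\sigma
\]
and average. Since $\sigma\dot z=\dot\xi-\dot\xi_-$, the first term gives
\[
\av{\dot\xi\cdot(z-z_+)}=\av{(\dot\xi-\dot\xi_-)\cdot z}+o(1)
=\sigma\av{\dot z\cdot z}+o(1)=o(1).
\]
For the second term, \eqref{coco} and $\av{P(z)-P(z_+)}=o(1)$ give
\[
\av{\nabla P(z)\cdot(z-z_+)}\ge\frac1{2\Lambda}\av{|\nabla P(z)-\nabla P(z_+)|^2}+o(1).
\]
For the third term, we shift in time and use the sum of \eqref{coco} and its
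version with $a,b$ exchanged:
\begin{align*}
\av{\nabla Q(\xi)\cdot(z-z_+)}&=\av{(\nabla Q(\xi)-\nabla Q(\xi_-))\cdot z}+o(1)\\
&\ge\frac1{\sigma\Lambda}\av{|\nabla Q(\xi)-\nabla Q(\xi_-)|^2}+o(1).
\end{align*}
The three terms add up to $o(1)$, so both mean squares tend to zero. Subtracting
\eqref{celleq} at time $t-\sigma$ from \eqref{celleq} at time $t$, we obtain
$\av{|\dot z|}\to0$.

\emph{\textbf{Step 2.}} By Step 1, $\av{|z(\cdot+s)-z|}\to0$ uniformly in
$s\in[0,\sigma]$. Since $z(t)=\sigma^{-1}\int_0^\sigma\dot\xi(t-s)\,ds$, it
follows that
\begin{equation}\label{kin}
\av{|z|^2}=\frac1\sigma\int_0^\sigma\av{\dot\xi\cdot z(\cdot+s)}\,ds+o(1)
=\av{\dot\xi\cdot z}+o(1).
\end{equation}
Moreover, $\av z=\av{\dot\xi}+o(1)=\xi(T)/T+o(1)$. As $Q$ is convex and
Lipschitz,
\begin{equation}\label{pot}
\av{\nabla Q(\xi)\cdot z}\ge\frac1\sigma\av{Q(\xi)-Q(\xi_-)}
=\frac{Q(\xi(T))-Q(\xi(0))}T+o(1)=\lambda|\av z|+o(1).
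\end{equation}
We now multiply \eqref{celleq} by $z-w$ and average. Using \eqref{kin},
\eqref{pot}, the convexity of $P$, and $\nabla Q(\xi)\cdot w\le\lambda|w|$, we
find
\[
\av{z\cdot(z-w)}+\av{P(z)}-P(w)+\lambda|\av z|-\lambda|w|\le o(1).
\]
Since $2z\cdot(z-w)=|z-w|^2+|z|^2-|w|^2$, Jensen's inequality yields
\[
\tfrac12\av{|z-w|^2}+J(\av z)-J(w)\le o(1).
\]
As $w$ minimizes $J$, we get $\av{|z-w|^2}\to0$, and hence $\av{\dot\xi}\to w$.
\end{proof}

\subsection{The friction law: Proof of Theorem \ref{main}}

\emph{\textbf{Step 1.} Compactness and consensus.} By Lemma \ref{basic}, the maps
$\hat Y^n,\hat X^n$ are $1$-Lipschitz in space and $\kappa$-Lipschitz in time.
Along a subsequence they converge locally uniformly to maps $\bar Y,\bar X$. Set
$\bar\mu_t:=\bar Y_t\#\bar\mu_0$ and $\bar\nu_t:=\bar X_t\#\bar\nu_0$. Then
\[
d_1(\hat\mu^n_t,\bar\mu_t)\le\sup_B|\hat Y^n_t-\bar Y_t|+d_1(\hat\mu^n_0,\bar\mu_0)\to0
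\]
locally uniformly in $t$, and likewise for the followers.

By Lemma \ref{collapse} with $\eta=1$, there is a time $t_n=O(L_n)$ at which
$\diam\supp\mu^n_{t_n}\le1$. By Lemma \ref{basic}, from then on the leaders stay
in a ball of radius $1+\kappa\tau$, which contains $y^n_\infty$. At time $t_n$
the followers are at distance $O(L_n)$ from this ball. Theorem \ref{speed}(i),
applied from time $t_n$, gives $T$ independent of $n$ such that the supports of
$\hat\mu^n_t$ and $\hat\nu^n_t$ lie within $O(1/L_n)$ of $y^n_\infty/L_n$ for all
$t\ge T$. Hence $y^n_\infty/L_n$ converges to some $y_*$, we have
$\bar\mu_t=\bar\nu_t=\delta_{y_*}$ for $t\ge T$, and the convergence in $d_1$ is
uniform on $[0,\infty)$. It remains to identify the right derivatives.

\emph{\textbf{Step 2.} Localization.} Fix $t_0\ge0$, $a\in\R^d$, and a sequence
$\delta_k\downarrow0$. Set
\[
q:=\bar\mu_{t_0}(\{a\}),\quad p:=\bar\nu_{t_0}(\{a\}),\quad
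f_1:=\kappa_\psi E\bar\mu_{t_0}(a),\quad
f_2:=\kappa_\phi E\bar\nu_{t_0}(a)+\kappa_\rho E\bar\mu_{t_0}(a),
\]
and $B_k:=\bar B(a,\delta_k^2)$. Choose $n=n_k\to\infty$ in the subsequence so
fast that
\begin{itemize}
\item $T_k:=\delta_kL_n\to\infty$;
\item $|\hat Y^n-\bar Y|+|\hat X^n-\bar X|\le\delta_k^2$ on
$[0,t_0+1]\times\bar B(0,k)$;
\item $\hat\mu^n_{t_0}(B_k)\to q$ and $\hat\nu^n_{t_0}(B_k)\to p$.
\end{itemize}
The last requirement can be met by the portmanteau theorem, since the limit
masses of $B_k$ and of its interior both tend to the mass of $\{a\}$. It implies
that the restrictions of $\hat\mu^n_{t_0}$ and $\hat\nu^n_{t_0}$ to
$\R^d\setminus B_k$ converge weakly to $\bar\mu_{t_0}-q\delta_a$ and
$\bar\nu_{t_0}-p\delta_a$. These two measures do not charge $a$.

We return to the original variables. Call a trajectory of $Y^n$ or $X^n$
\emph{inner} if it lies in $L_nB_k$ at time $L_nt_0$, and \emph{outer} otherwise.
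From now on we measure time from $L_nt_0+3\tau$, so that the initial histories
play no role, and we take averages over $[0,T_k]$. Let $y(t)$ be any inner
trajectory of $Y^n$, and $x(t)$ any inner trajectory of $X^n$.

During $[-3\tau,T_k]$ every trajectory moves by $o(L_n)$. Hence the outer leaders
contribute to $\dot y(t)$ the amount
\[
\int_{\R^d\setminus B_k}F_\psi\big(L_n(y'-a+o(1))\big)\,\hat\mu^n_{t_0}(dy'),
\]
where $o(1)$ is uniform in $y'$ and in $t\in[0,T_k]$. The integrand is bounded,
and it converges to $\kappa_\psi e(y'-a)$ uniformly outside any neighborhood of
$a$. So this contribution tends to $f_1$, uniformly in $t$. In the same way, the
outer leaders and followers contribute $f_2+o(1)$ to $\dot x(t)$.

The inner trajectories of each flow start from a set of diameter
$2\delta_k^2L_n=o(T_k)$. If $q>0$, Lemma \ref{collapse} shows that, for every
$\eta>0$, those of $Y^n$ are within $\eta$ of each other after a time $o(T_k)$.
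If $q=0$, their mass tends to zero, and so does the force they exert. The same
alternative holds for the followers. The forces are bounded and Lipschitz, so we
obtain
\begin{align}
\dot y(t)&=f_1-qF_\psi\big(y(t)-y(t-\tau_1)\big)+r_1(t),\label{redy}\\
\dot x(t)&=f_2-pF_\phi\big(x(t)-x(t-\tau_2)\big)
-qF_\rho\big(x(t)-y(t-\tau_1)\big)+r_2(t),\label{redx}
\end{align}
with $\av{|r_1|+|r_2|}\to0$.

\emph{\textbf{Step 3.} The leaders.} We apply Lemma \ref{cell} to \eqref{redy},
with
\[
\xi=y-y(0),\qquad\sigma=\tau_1,\qquad
P(z)=\frac q{\tau_1}W_\psi(\tau_1z)-f_1\cdot z,\qquad Q=0,\qquad\lambda=0 .
\]
The minimizer of $J$ is $\su:=\su[\bar\mu_{t_0}](a)$. Thus $y(t)-y(t-\tau_1)$
tends to $\tau_1\su$ in mean square. Inserting this in \eqref{redy} and using
\eqref{law}, we get
\begin{equation}\label{strong}
\av{|\dot y-\su|}\to0 .
\end{equation}
Suppose that $a=\bar Y_{t_0}(x_0)$. For large $k$, the trajectory of $Y^n$
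starting from $L_nx_0$ is inner, and we take it as $y$. Then
\[
\frac{\bar Y_{t_0+\delta_k}(x_0)-\bar Y_{t_0}(x_0)}{\delta_k}
=\frac{y(T_k)-y(0)}{T_k}+O\Big(\delta_k+\frac1{T_k}\Big)\to\su .
\]

\emph{\textbf{Step 4.} The followers.} Now suppose that $a=\bar X_{t_0}(x_0)$.
Let $x$ be the trajectory of $X^n$ starting from $L_nx_0$, let $y$ be any inner
trajectory of $Y^n$, and set
\[
\xi(t):=x(t)-y(t-\tau_1),\qquad\sigma:=\tau_2 .
\]
Then $\xi(0)=o(T_k)$. By \eqref{strong}, up to errors whose modulus has vanishing
average, we have $\dot x=\dot\xi+\su$ and $x(t)-x(t-\tau_2)=\tau_2(z(t)+\su)$.
So \eqref{redx} takes the form \eqref{celleq}, with
\[
P(z)=\frac p{\tau_2}W_\phi\big(\tau_2(z+\su)\big)+(\su-f_2)\cdot z,\qquad
Q=qW_\rho,\qquad\lambda=q\kappa_\rho .
\]
Up to a constant, $J(z)$ is the function minimized in \eqref{defv}, evaluated at
$z+\su$. Its minimizer is therefore $\sv-\su$, where
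$\sv:=\sv[\bar\mu_{t_0},\bar\nu_{t_0}](a)$. Lemma \ref{cell} and \eqref{strong}
give $(x(T_k)-x(0))/T_k\to\sv$. As in Step 3, the difference quotients of
$\bar X_t(x_0)$ at $t_0$ along $\delta_k$ tend to $\sv$.

Since $t_0$, $x_0$ and the sequence $\delta_k$ were arbitrary, $(\bar Y,\bar X)$
is a friction flow. \qed

\begin{Remark}
Let $d=1$ and $U(t,x):=\kappa_\psi\big(1-2\bar\mu_t((-\infty,x])\big)$. Away from
atoms the velocity equals $U$, as in Burgers' equation. By \eqref{law}, a jump
from $U_l$ to $U_r<U_l$ travels with the speed $s$ given by
\[
s+\frac{U_l-U_r}{2\kappa_\psi}\,F_\psi(\tau_1s)=\frac{U_l+U_r}2 .
\]
Every moving shock thus violates the Rankine--Hugoniot condition. The effect does
not come from the terms $j=i$ in \eqref{particle}, since Theorem \ref{main}
applies equally to solutions of \eqref{pde} that never have atoms.
\end{Remark}

\section{Uniqueness and stability of friction flows}\label{sec4}

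In this section we omit the bars. By the optimality conditions for \eqref{defu}
and \eqref{defv}, and since $|F_\chi|\le\kappa_\chi$, the vectors $-\su[\mu](x)$
and $-\sv[\mu,\nu](x)$ are subgradients at $x$ of the convex functions
\[
\kappa_\psi\int|x-y|\,\mu(dy)\qquad\text{and}\qquad
\kappa_\phi\int|x-y|\,\nu(dy)+\kappa_\rho\int|x-y|\,\mu(dy).
\]
So the distance between two trajectories of $Y$, or two trajectories of $X$, is
nonincreasing. In particular, two such trajectories stay together once they
meet. For the same reason, the curves $\mu_t,\nu_t$ determine $Y$ and $X$.

\subsection{Scalar opinions: Proof of Theorem \ref{unique}(i)}

At a point $x\in\R$, set $\alpha:=\mu((-\infty,x))$ and
$\beta:=\mu((-\infty,x])$, and define $\alpha',\beta'$ in the same way from
$\nu$. Then $E\mu(x)=1-\alpha-\beta$, and $\su$ is the zero of
\[
w\mapsto w-\kappa_\psi+\alpha\big(\kappa_\psi-F_\psi(\tau_1w)\big)
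+\beta\big(\kappa_\psi+F_\psi(\tau_1w)\big).
\]
For $\gamma\in\{\alpha,\beta\}$, let $w_\gamma$ be the zero of
\[
w\mapsto w-\kappa_\phi-\kappa_\rho+\alpha'\big(\kappa_\phi-F_\phi(\tau_2w)\big)
+\beta'\big(\kappa_\phi+F_\phi(\tau_2w)\big)+2\kappa_\rho\gamma .
\]
The last expression is the derivative of the function minimized in \eqref{defv},
with $\gamma=\alpha$ for $w<\su$ and $\gamma=\beta$ for $w>\su$. Hence
$\sv=\max\{w_\beta,\min\{\su,w_\alpha\}\}$. All these functions of $w$ have slope
at least one, and the coefficients of $\alpha,\beta,\alpha',\beta'$ in them are
nonnegative. Consequently, if each of these four masses is at least the
corresponding mass of a second configuration minus $\eta$, then
\begin{equation}\label{comp}
\su\le\tilde\su+2\kappa\eta,\qquad\sv\le\tilde\sv+2\kappa\eta .
\end{equation}

Let $(Y,X)$ and $(\tilde Y,\tilde X)$ be friction flows, and let $M_0$ be the
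right-hand side of the inequality to be proved. Fix $k\ge2$ and $z,\tilde z$ with
$|z-\tilde z|\le M_0$. For $1\le j<k$, let $y_j,x_j,\tilde y_j,\tilde x_j$ be the
values at $j/k$ of the left-continuous quantile functions of
$\mu_0,\nu_0,\tilde\mu_0,\tilde\nu_0$. Define $M(t)$ as the largest of the
finitely many numbers
\[
Y_t(y_j)-\tilde Y_t(\tilde y_j),\quad X_t(x_j)-\tilde X_t(\tilde x_j),\quad
Y_t(z)-\tilde Y_t(\tilde z),\quad X_t(z)-\tilde X_t(\tilde z).
\]
On the line, $d_\infty$ is the uniform distance between quantile functions, so
$M(0)\le M_0$.

Since trajectories do not cross, $Y_t$ is nondecreasing. Hence, for every $x$,
\[
\Big|\mu_t((-\infty,x))-\frac1k\#\{j:Y_t(y_j)<x\}\Big|\le\frac1k ,
\]
and similarly for closed half-lines and for the other three measures. Let
$x,\tilde x$ be the positions of a pair that realizes $M(t)$. If
$\tilde Y_t(\tilde y_j)<\tilde x$, then
$Y_t(y_j)\le\tilde Y_t(\tilde y_j)+M(t)<x$. The same implication holds with
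non-strict inequalities, and for the followers. Thus \eqref{comp} applies at
$x,\tilde x$ with $\eta=2/k$. The right derivative of $M$ is then at most
$4\kappa/k$, and $M(t)\le M_0+4\kappa t/k$. Letting $k\to\infty$ and exchanging
the two flows, we obtain
\[
|Y_t(z)-\tilde Y_t(\tilde z)|\le M_0,\qquad|X_t(z)-\tilde X_t(\tilde z)|\le M_0
\qquad\text{whenever }|z-\tilde z|\le M_0 .
\]
For $M_0=0$ this is uniqueness. Transporting optimal couplings of the data gives
the estimate in $d_\infty$. \qed

\subsection{Finitely many clusters: Proof of Theorem \ref{unique}(ii)}

It suffices to prove that the trajectories of the atoms are unique for a short
time after any given time, which we take to be $0$. For a short time, distinct
atoms of the same population remain distinct and keep their masses. For
$p\in[0,1]$, the map $w\mapsto w+pF_\chi(\tau_iw)$ is Lipschitz and strongly
monotone, and so is its inverse. By \eqref{law}, the leader atoms solve an
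ordinary differential equation with Lipschitz right-hand side. Their trajectories
are therefore unique and have Lipschitz velocities. This proves the assertion on
$Y$.

A follower atom that does not start on a leader atom has a velocity that is a
Lipschitz function of the positions of all atoms. Consider then a follower atom
$x(t)$ of mass $p$ that starts on a leader atom $y(t)$ of mass $q$. A priori it
may leave and rejoin $y(t)$ infinitely often. Set $\xi:=x-y$ and $r:=|\xi|$. Let
$G$ be the inverse of $w\mapsto w+pF_\phi(\tau_2w)$, and let $f(t)$ be the force
exerted on $x(t)$ by all atoms other than $x$ and $y$. By \eqref{defv},
\[
\partial_t^+\xi(t)=H(t,\pi(t)),\qquad H(t,\pi):=G\big(f(t)-q\kappa_\rho\pi\big)-\dot y(t).
\]
Here $\pi(t)=e(\xi(t))$ if $\xi(t)\ne0$. If $\xi(t)=0$, then $\pi(t)$ is a
subgradient of $|\cdot|$ at $H(t,\pi(t))$. The function $H$ is Lipschitz, and for
some $c>0$
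\begin{equation}\label{Hmon}
\big(H(t,\pi)-H(t,\pi')\big)\cdot(\pi-\pi')\le-c|\pi-\pi'|^2 .
\end{equation}
We call the components of $\{t:\xi(t)\ne0\}$ \emph{excursions}. On an excursion,
$\pi$ and $r$ have locally Lipschitz derivatives, and
\begin{equation}\label{polar}
\dot r=\pi\cdot H(t,\pi),\qquad r\dot\pi=H(t,\pi)-\dot r\pi .
\end{equation}

\emph{\textbf{Step 1.}} We show that $\pi(t)\to\pi(0)$ as $t\downarrow0$. If
$\xi(t_1)=0$, the monotonicity of the subdifferential and \eqref{Hmon} give
$|\pi(t_1)-\pi(0)|\le Ct_1$. Consider an excursion starting at $t_1$, and set
$\pi_1:=\pi(t_1)$, $w_1:=H(t_1,\pi_1)$ and $s:=|\pi-\pi_1|^2$. Since
$\pi\cdot w_1\le|w_1|=\pi_1\cdot w_1$, we have
\[
\frac d{dt}(r-\xi\cdot\pi_1)=(\pi-\pi_1)\cdot H(t,\pi)\le-cs+C(t-t_1).
\]
The function $r-\xi\cdot\pi_1$ is nonnegative and vanishes at $t_1$. Integration
gives $\liminf_{t\downarrow t_1}s=0$. Hence $|\pi_1|=1$ and
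$r-\xi\cdot\pi_1=rs/2$. It follows that
\[
r\dot s\le-(2c+\dot r)s+Ct,\qquad\dot r\ge|w_1|-C(\sqrt s+t).
\]
Given a small $s_0>0$, we thus have $\dot s<0$ whenever $s=s_0$ and $t$ is small
enough, uniformly over the excursions. So $s\le s_0$ at such times, which proves
the claim.

In particular, on excursions, $\dot r\to|H(0,\pi(0))|\ge0$ as $t\downarrow0$.
This limit depends only on the configuration at time $0$. We shorten the time
interval so that $\dot r\ge-c/4$ on excursions.

\emph{\textbf{Step 2.}} We show that $g:=|\dot\pi|$ is bounded, uniformly over
the excursions. Taking difference quotients in \eqref{Hmon} gives
$\dot\pi\cdot\frac d{dt}H(t,\pi(t))\le-cg^2+C_0g$ almost everywhere. We
differentiate the second identity in \eqref{polar} and multiply by $\dot\pi/g$.
Since $\pi\cdot\dot\pi=0$, almost everywhere on $\{g>0\}$ we get
\[
\frac d{dt}(rg)\le-(c+\dot r)g+C_0,\qquad\text{and hence}\qquad
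r\dot g\le-\frac c2g+C_0 .
\]
Suppose that $g(t_*)>4C_0/c$ on an excursion starting at $t_1$. The second
inequality gives $g\ge g(t_*)$ on $(t_1,t_*)$. On that interval the first one
yields $\frac d{dt}\log(rg)\le-c/(2r)$. As $r\le C(t-t_1)$, we find
$rg\to\infty$ as $t\downarrow t_1$. This contradicts $rg\le|H|$. Therefore
$g\le4C_0/c$.

\emph{\textbf{Step 3.}} Consider a second friction flow with the same
configuration at time $0$, marked by tildes. Let $\Delta(t)$ be the sum of the
distances between corresponding follower atoms, so that
$|H-\tilde H|\le C\Delta$. Set
\[
\vartheta:=|\pi-\tilde\pi|,\qquad a:=|r-\tilde r|,\qquad b:=\min\{r,\tilde r\}\,\vartheta .
\]
Both $a$ and $b$ are Lipschitz functions of $(\xi,\tilde\xi)$, hence of $t$.
Moreover, $a\le\Delta$ and $|\xi-\tilde\xi|\le a+b$. We estimate their
derivatives almost everywhere, using that a Lipschitz function has zero
derivative almost everywhere on its zero set. By symmetry, we consider times at
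which $r\le\tilde r$.

Suppose first that $r>0$. By \eqref{polar}, $\dot a\le C_1\vartheta+C\Delta$. If
$\vartheta>0$, we use $r\dot{\tilde\pi}=\tilde r\dot{\tilde\pi}-a\dot{\tilde\pi}$
and $\pi\cdot(\pi-\tilde\pi)=-\tilde\pi\cdot(\pi-\tilde\pi)=\vartheta^2/2$ to
compute
\[
\dot b=\frac{\dot r-\dot{\tilde r}}2\,\vartheta
+\frac{\pi-\tilde\pi}\vartheta\cdot\big(H(t,\pi)-\tilde H(t,\tilde\pi)+a\dot{\tilde\pi}\big).
\]
By Step 1, $|\dot r-\dot{\tilde r}|\le c$ for small times. Then \eqref{Hmon} and
Step 2 give $\dot b\le-\frac c2\vartheta+C\Delta$. This also holds almost
everywhere on $\{\vartheta=0\}$.

Suppose next that $r=0<\tilde r$. Almost everywhere on this set, $H(t,\pi)=0$,
$\dot b=0$ and $\dot a=\dot{\tilde r}$. If $\dot{\tilde r}>0$, then
\eqref{polar}, Step 2 and $\tilde\pi\cdot(\tilde\pi-\pi)\ge0$ give the first
inequality in
\[
-Ca\vartheta\le(\tilde\pi-\pi)\cdot\tilde H(t,\tilde\pi)\le-c\vartheta^2+C\Delta\vartheta ,
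\]
and \eqref{Hmon} gives the second. Hence $\vartheta\le C\Delta$, and
$\dot a\le|\tilde H(t,\tilde\pi)-H(t,\pi)|\le C\Delta$. Finally, $\dot a=\dot b=0$
almost everywhere on $\{r=\tilde r=0\}$.

In all cases,
\[
\frac d{dt}\Big(a+\frac{2C_1}c\,b\Big)\le C\Delta .
\]
For the follower atoms that start away from the leaders, we simply have
$\frac d{dt}|x-\tilde x|\le C\Delta$. Summing over the atoms and applying
Gr\"onwall's lemma, we conclude that $\Delta\equiv0$. \qed

\subsection{Generic data: Proof of Theorem \ref{unique}(iii)}

The rescaled flows lie in a fixed set that is compact and metrizable for locally
uniform convergence. For $D\in\mathcal P(B)\times\mathcal P(B)$, let
$\mathcal L(D)$ be the set of limit points of all large-spread sequences with
data $D$. By a diagonal argument, $\mathcal L$ has closed graph. Hence each set
$\{D:\diam\mathcal L(D)\ge1/k\}$ is closed. By Theorem \ref{main} and part (ii),
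it contains no finitely supported data, so it has empty interior. By Baire's
theorem, $\mathcal L(D)$ is a single point for $D$ in a dense $G_\delta$ set. \qed

\section{Majority rule for the consensus value}\label{sec5}

Only the leaders matter in this section, and we write $h=h_\psi$.

\subsection{Arbitrary dimension: Proof of Theorem \ref{majority}(i)}

We first consider a friction flow obtained as a limit in Theorem \ref{main}, with
$\diam\supp\bar\mu_0\le1$ and $\bar\mu_0(S)\ge p$, where $S=\bar B(0,r)$. We
claim that
\begin{equation}\label{limmaj}
|y_*|\le C_0\Big(r+\frac1{\tau_1}\Big),\qquad C_0=C_0(p,\psi)\ge1 .
\end{equation}
Set $\gamma:=(p-1/2)/2$. Let $\mu^S_t$ be the image under $\bar Y_t$ of the
restriction of $\bar\mu_0$ to $S$, and let $p_S\ge p$ be its mass. Let $t_1$ be
the infimum of the times at which $\mu^S_t$ has an atom of mass at least
$1/2+\gamma$. By Theorem \ref{main}, $t_1<\infty$. The idea is that before $t_1$
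the majority cannot move without contracting, and after $t_1$ friction holds it
in place.

\emph{\textbf{Step 1.} The rate of contraction.} Write $\su=\su[\bar\mu_t]$ and
$\Phi(x):=F_\psi(\tau_1\su(x))$. By \eqref{law}, $|\su|\le\kappa_\psi$. Two
points $x\ne x'$ approach each other with speed
$A(x,x'):=(\su(x)-\su(x'))\cdot\omega$, where $\omega:=e(x'-x)$. By \eqref{law}
again,
\begin{equation}\label{approach}
\begin{aligned}
A(x,x')={}&\kappa_\psi\int_{y\ne x,x'}\big(e(y-x)-e(y-x')\big)\cdot\omega\,\bar\mu_t(dy)\\
&+\bar\mu_t(\{x\})\big(\kappa_\psi-\Phi(x)\cdot\omega\big)
+\bar\mu_t(\{x'\})\big(\kappa_\psi+\Phi(x')\cdot\omega\big).
\end{aligned}
\end{equation}
The integrand and the last two terms are nonnegative. Set $A(x,x):=0$ and
\[
\mathcal D(t):=\iint A(x,x')\,\mu^S_t(dx)\mu^S_t(dx') .
\]
Then $-\mathcal D$ is the right derivative of
$\iint|x-x'|\,\mu^S_t(dx)\mu^S_t(dx')$, so that
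\begin{equation}\label{budget}
\int_0^\infty\mathcal D(t)\,dt\le2r .
\end{equation}

\emph{\textbf{Step 2.} Before $t_1$.} We prove that
\begin{equation}\label{move}
\int|\su|\,d\mu^S_t\le38\,\gamma^{-3}\,\mathcal D(t)\qquad\text{for }t<t_1 .
\end{equation}
Let $q_1\ge q_2$ be the two largest masses of atoms of $\mu^S_t$, taken to be
zero if there are no such atoms, and let $\zeta:=p_S-q_1-q_2$. Note that
$p_S-q_1\ge\gamma$. The set of triples of pairwise distinct points has
$(\mu^S_t)^{\otimes3}$-measure at least $p_S(p_S-q_1)\zeta\ge\gamma\zeta/2$.

Suppose that $|x-x'|$ is the largest of the distances in such a triple
$(x,x',y)$. Then $(y-x)\cdot\omega$ and $(x'-y)\cdot\omega$ are nonnegative and
add up to $|x-x'|$. So the integrand in \eqref{approach} is at least one. By
symmetry, these triples account for at least a third of the measure above. Since
$\bar\mu_t\ge\mu^S_t$, we get
\begin{equation}\label{triples}
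\mathcal D\ge\kappa_\psi\gamma\zeta/6 .
\end{equation}
If $q_2\le\gamma/2$, then $\zeta\ge\gamma/2$, and \eqref{move} follows from
\eqref{triples} and $|\su|\le\kappa_\psi$.

If $q_2>\gamma/2$, let $x,x'$ be the two atoms. We claim that
\begin{equation}\label{two}
A(x,x')\ge\frac\gamma8\big(|\su(x)|+|\su(x')|\big).
\end{equation}
If $\Phi(x)\cdot\omega\le\kappa_\psi/2$ or $\Phi(x')\cdot\omega\ge-\kappa_\psi/2$,
then \eqref{approach} gives $A(x,x')\ge\gamma\kappa_\psi/4$, which implies
\eqref{two}. Otherwise, we use that $\Phi$ is a positive multiple of $\su$ and
$|\Phi|\le\kappa_\psi$. We obtain $\su(x)\cdot\omega\ge|\su(x)|/2$ and
$\su(x')\cdot\omega\le-|\su(x')|/2$, and \eqref{two} follows from the definition
of $A$. Since $\mathcal D\ge\gamma^2A(x,x')/4$, estimates \eqref{two} and
\eqref{triples} give
\[
\int|\su|\,d\mu^S_t\le|\su(x)|+|\su(x')|+\kappa_\psi\zeta
\le(32\gamma^{-3}+6\gamma^{-1})\,\mathcal D ,
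\]
which proves \eqref{move}.

By \eqref{budget} and \eqref{move}, the barycenter of $\mu^S_t$ moves by at most
$152\gamma^{-3}r$ before time $t_1$. As $\diam\bar Y_t(S)\le2r$, we conclude that
\begin{equation}\label{before}
\bar Y_{t_1}(S)\subset\bar B\big(0,(152\gamma^{-3}+3)r\big).
\end{equation}

\emph{\textbf{Step 3.} After $t_1$.} Let $t_2>t_1$. Some trajectory $y(t)$
starting in $S\cap\supp\bar\mu_0$ carries a mass $q(t)\ge1/2+\gamma$ for all
$t\ge t_2$. At this atom, \eqref{law} gives
\[
|\su|+q\,h(\tau_1|\su|)\le\kappa_\psi(1-q).
\]
Hence its speed is at most $R_0/\tau_1$, where
$R_0:=h^{-1}\big(\kappa_\psi\frac{1-2\gamma}{1+2\gamma}\big)$. By
\eqref{approach}, every other trajectory approaches it with speed at least
\[
q\big(\kappa_\psi-h(\tau_1|\su|)\big)\ge(2q-1)\kappa_\psi\ge2\gamma\kappa_\psi .
\]
All leaders have therefore joined it by the time $t_2+1/(2\gamma\kappa_\psi)$.
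From then on it is at rest, at the point $y_*$. Thus
$|y_*-y(t_2)|\le R_0/(2\gamma\kappa_\psi\tau_1)$. Letting $t_2\downarrow t_1$ and
using \eqref{before}, we obtain \eqref{limmaj}.

\emph{\textbf{Step 4.} Return to the delayed system.} Set $C:=2C_0$, and suppose
that no constant $C'$ works. After translations, we find solutions with
$L_n:=\diam\supp\mu^n_0$ such that
\[
\mu^n_0(\bar B(0,r_n))\ge p,\qquad|y^n_\infty|>2C_0\Big(r_n+\frac{L_n}{\tau_1}\Big)+n .
\]
Lemma \ref{basic}, applied on $[0,\tau_1]$, gives
$|y^n_\infty|\le r_n+L_n+\kappa_\psi\tau_1$. Hence $L_n\to\infty$, and
$r_n\le L_n$ for large $n$. The followers do not affect the leaders, so we may
let them start at the origin. After extraction, we have a large-spread sequence
with $B=\bar B(0,2)$, and $r_n/L_n\to r$. Its data satisfy
$\bar\mu_0(\bar B(0,r))\ge p$ and $\diam\supp\bar\mu_0\le1$. Theorem \ref{main}
yields $|y_*|\ge2C_0(r+1/\tau_1)$, in contradiction with \eqref{limmaj}. \qed

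\subsection{The median: Proof of Theorem \ref{majority}(ii)}

Let $y(t):=Y_t(a)$ and $b(t):=a+\kappa_\psi\tau_1+Rt/\tau_1$. The flow preserves
order, so $\mu_t((-\infty,y(t)])\ge p$ for $t\ge0$. If $t\ge\tau_1$ and
$y(t-\tau_1)\le b(t-\tau_1)=b(t)-R$, then
\begin{equation}\label{inward}
u_t(x)\le-p\,h(R)+(1-p)\kappa_\psi=-(p-1/2)\kappa_\psi\qquad\text{for all }x\ge b(t).
\end{equation}
We have $y<b$ on $[0,\tau_1]$, and \eqref{inward} excludes a first contact. So
$y<b$ for all times, and \eqref{inward} holds for all $t\ge\tau_1$.

At time $\tau_1$, every leader lies to the left of $b(\tau_1)+L$. By
\eqref{inward}, $\supp\mu_t\subset(-\infty,b(t)]$ for all
$t\ge T_1:=\tau_1+L/((p-1/2)\kappa_\psi)$. Lemma \ref{basic}(ii) then gives
$y_\infty\le b(T_1+\tau_1)$, which is the stated bound. The lower bound follows
by reflection.

For the last assertion, let $a$ be larger than the unique median of $\bar\mu_0$.
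Then $\bar\mu_0((-\infty,a))>1/2$. So there is $p>1/2$ such that
$\mu^n_0((-\infty,L_na])\ge p$ for large $n$. Since $\diam\supp\mu^n_0=O(L_n)$,
the bound gives $\limsup y^n_\infty/L_n\le a$. The symmetric argument completes
the proof. \qed

\begin{Remark}
The order $L/\tau_1$ in Theorem \ref{majority} cannot be improved. Let
$\bar\mu_0=p\delta_0+(1-p)\delta_1$ on the line, with $1/2<p<1$. By \eqref{law},
the two clusters approach each other with the constant speeds $c_0,c_1$ given by
\[
c_0+p\,h(\tau_1c_0)=(1-p)\kappa_\psi,\qquad c_1+(1-p)\,h(\tau_1c_1)=p\,\kappa_\psi .
\]
They meet at $y_*=c_0/(c_0+c_1)$. This point tends to the mean $1-p$ as
$\tau_1\to0$, while
\[
\tau_1y_*\to\frac{h^{-1}\big(\kappa_\psi(1-p)/p\big)}{(2p-1)\kappa_\psi}>0
\qquad\text{as }\tau_1\to\infty .
\]
Seen from the smaller cluster, the same example shows that the theorem fails for
every fraction below one half.
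\end{Remark}

\end{document}
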